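# A necessary and sufficient condition for the log n bound of likelihood ratio in regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Hagiwara (2003) showed that the likelihood ratio test statistic (LRTS) of a regression model of finite VC-dimension is $O_p(\log n)$, under analytic conditions on the probability model of the response. This paper characterizes the probability models for which that conclusion is true. We define a quantity $G(n)$ by a variational problem for a single observation, and show that the expected LRTS of every class of VC-dimension $d$ is at most $dG(n)$. Under a mild condition on how the density depends on the response, and with no regularity in the parameter, this bound is attained up to constants and a polynomial change of the sample size. Hence the $\log n$ bound holds for all classes of finite VC-dimension if and only if $G(n)=O(\log n)$, and if and only if it holds in dimension one. Explicit criteria are given for finite responses and for likelihoods with a bounded number of modes. In the latter case we also find the exact coefficient of $\log n$, which is $d(1+1/\nu)$ for Student noise with $\nu$ degrees of freedom.

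## 1 Introduction

The size of the likelihood ratio test statistic (LRTS) under the null hypothesis measures how much a model overfits. It determines the critical value of a test and the penalty needed in model selection. In a regular model the LRTS is bounded in probability, but it may diverge when the true parameter is not identifiable. Hartigan (1985) found such divergence in Gaussian mixtures. For neural networks with redundant hidden units, Hagiwara et al. (2001) and Fukumizu (2003) obtained lower bounds of order $\log n$.

Fukumizu and Hagiwara (2003) proved a matching upper bound for every class of regression functions of finite VC-dimension and every design. Their condition on the class is very weak. Their condition on the probability model $p(y|u)$ is not: it forces $\log p(y|u)$ to be concave in $u$, with polynomially bounded slope and faster than linear decay. This excludes Poisson, Laplace and Student regression, and the logistic model needs a separate proof. Later work has also concentrated on particular probability models. Baraud and Chen (2024) bound the risk of a robust substitute for maximum likelihood over VC classes in exponential families. Chardon, Pathak and Zhivotovskiy (2026) determine the worst-case LRTS of linear logistic regression. These results leave open which property of the probability model is responsible for the order $\log n$.

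This paper answers that question. Theorem 1 bounds the worst-case LRTS from above and below by a quantity $G(n)$ that involves one observation and no function class. Theorem 2 deduces a necessary and sufficient condition for the $\log n$ bound. It also shows that if any class of finite VC-dimension violates the bound, then so does a class of dimension one. Theorems 3 and 4 exhibit two different obstructions, heavy tails and oscillation in the parameter, and give the exact threshold for each. The coefficient in Theorem 3 matters for the choice of a penalty. Under Student noise, BIC can select redundant hidden units with probability tending to one, even though the likelihood is correctly specified.

The upper bound measures the information that the rounded fitted values carry about the responses. This use of mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Bu, Zou and Veeravalli (2020) applied it to individual observations, and Asadi, Abbe and Verdú (2018) to many resolutions. The main work here is the converse, in which a function class has to be built from an information constraint. We show that the constraint makes the set of well-fitting vectors so thick that a random straight line meets it. The second moment calculation is the one behind the projection theorem of Marstrand (1954) and Kaufman (1968). We need a version whose constants grow only polynomially with the ambient dimension, because that dimension is the sample size.

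## 2 Main theorems

Let $p(y|u)$, $u\in\mathbb R$, be probability densities with respect to a $\sigma$-finite measure $dy$ on a measurable space $\mathcal Y$, and let $P_u$ be the corresponding laws. No continuity in $u$ is assumed. For $p(y|s)>0$, put
$$
\ell_s(y,u)=\log\frac{p(y|u)}{p(y|s)} .
$$
We fix a nonempty set $\mathcal U\subset\mathbb R$ of possible true values. In Fukumizu and Hagiwara (2003) it is a bounded interval.

Let $\mathcal F$ be a class of real functions on a set $\mathcal X$, and let $\varphi_0\in\mathcal F$ take values in $\mathcal U$. Given a design $X_1,\dots,X_n$, the responses $Y_i\sim P_{\varphi_0(X_i)}$ are independent. A random design is treated by conditioning. The LRTS is
$$
\Lambda_n=\sup_{\varphi\in\mathcal F}\sum_{i=1}^n\ell_{\varphi_0(X_i)}\big(Y_i,\varphi(X_i)\big).
$$
For measurability, all classes are countable. This loses nothing if $p(y|u)$ is continuous in $u$. The *dimension* of $\mathcal F$ is the VC-dimension of its subgraphs $\{(x,t)\mid t\le\varphi(x)\}$, that is, the largest size of a set all of whose subsets they cut out. Adding $\varphi_0$ to a class raises its dimension by at most one.

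For $d\ge1$, define the worst case
$$
M_d(n)=\sup E[\Lambda_n],
$$
where the supremum is over all classes of dimension at most $d$, all $\varphi_0$ as above, and all designs. By monotone convergence, finite classes suffice. The sequence $M_d(n)$ is nondecreasing, since one can add design points at which all functions agree.

We now define the criterion. Consider a triple $(S,U,Y)$ of random variables such that $S\in\mathcal U$ and $U\in\mathbb R$ take finitely many values, and $Y$ has law $P_s$ given $S=s$. Here $S$ represents the true value and $U$ the fitted value, which may depend on $Y$ in any way. An *$N$-quantizer* is a map $q(s,u)$ which, for each $s$, is nondecreasing in $u$ and takes at most $N$ values. The triple is *$n$-admissible* if
$$
I\big(q(S,U);Y\mid S\big)\le\frac{\log(nN)}{n}\tag{1}
$$
for every $N\ge1$ and every $N$-quantizer $q$, where $I$ denotes mutual information. Put
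$$
G(n)=\sup\big\{\,nE[\ell_S(Y,U)]\ \big|\ (S,U,Y)\text{ is $n$-admissible}\big\}.\tag{2}
$$

For the lower bound we assume that the response can be recorded with polynomial precision without much effect on the likelihood.

**Assumption (R).** There is $c>0$ such that, for every $n\ge2$ and $s\in\mathcal U$, one can find at most $n^c$ disjoint measurable subsets of $\{y\mid p(y|s)>0\}$, called cells, with two properties. Their union has $P_s$-probability at least $1-1/n$, and
$$
\ell_s(y',u)\ge\ell_s(y,u)-\frac{1+|\ell_s(y,u)|}{n}\tag{3}
$$
for all $y,y'$ in the same cell and all $u\in\mathbb R$.

Suppose that $\sup_{s\in\mathcal U}E_{P_s}|Y|^\alpha<\infty$ for some $\alpha>0$. If the response is an integer, then (R) always holds, with single points as cells. If the response is real, (R) holds whenever the densities are positive, differentiable in $y$, and satisfy
$$
|\partial_y\log p(y|u)|\le A(1+|y|)^A\big(1+|\log p(y|u)|\big)
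$$
for a constant $A$. To see this, divide an interval of polynomial length into polynomially short cells, discard those on which $p(\cdot|s)$ is polynomially small, and apply Gronwall's inequality.

**Theorem 1.** *(a) For every probability model and all $d,n\ge1$,*
$$
M_d(n)\le d\,G(n).
$$
*(b) Under Assumption (R), there is an integer $C$, depending only on $c$, such that for all $d\ge1$ and $n\ge100$,*
$$
M_d(d\,n^C)\ge d\Big(\frac{G(n)}{2400}-1\Big).
$$

The change of sample size in (b) is harmless for logarithmic orders, and we obtain the following characterization.

**Theorem 2.** *Under Assumption (R), the following statements are equivalent.*

*(I) $G(n)=O(\log n)$.*

*(II) For every $\gamma>0$ there is $T>0$ such that*
$$
\mathrm{Prob}(\Lambda_n>Td\log n)\le n^{-\gamma}
$$
*for all $n\ge2$ and $d\ge1$, all classes of dimension at most $d$, all $\varphi_0$ and all designs.*

*(III) $\Lambda_n=O_p(\log n)$ for each class of dimension one, each $\varphi_0$ and each sequence of designs.*

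*The implications (I)$\Rightarrow$(II)$\Rightarrow$(III) hold without Assumption (R).*

We do not claim the necessity of (I) without Assumption (R). The next theorem, however, does not use (R), and it allows discontinuous densities and supports that move with the parameter.

For $Y\sim P_s$, let $W_s=\sup_u\ell_s(Y,u)$, understood as the essential supremum of this family of random variables. Define
$$
a^*=\sup\Big\{a\in(0,1]\ \Big|\ \sup_{s\in\mathcal U}E[e^{aW_s}]<\infty\Big\},
$$
with $a^*=0$ if the set is empty.

**Theorem 3.** *Suppose there is $r$ such that, for each $y$, the real line can be divided into at most $r$ intervals on which $u\mapsto p(y|u)$ is monotone. Then each of (II) and (III) is equivalent to $a^*>0$. Moreover,*
$$
\limsup_{n\to\infty}\frac{M_d(n)}{\log n}\le\frac d{a^*}.
$$
*Equality holds if $a^*<1$. It also holds if some $P_u\ne P_s$ is absolutely continuous with respect to $P_s$, where $s\in\mathcal U$.*

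For finite $\mathcal Y$, write $\|P_u-P_v\|=\max_y|p(y|u)-p(y|v)|$, where $dy$ is counting measure. Assumption (R) is automatic in this case.

**Theorem 4.** *Let $\mathcal Y$ be finite and $\mathcal U=\mathbb R$. Statements (I)–(III) hold if, for some $\rho<\infty$,*
$$
\sup_{u_0<u_1<\dots<u_k}\ \sum_{j=1}^k\|P_{u_j}-P_{u_{j-1}}\|^\rho<\infty.\tag{4}
$$
*If $\inf_{y,u}p(y|u)>0$, this condition is also necessary.*

Thus smoothness of the link function does not decide the question in binary regression. The bound holds for $p(1|u)=\frac12+\frac14(1+u^2)^{-\beta}\sin u$ with any $\beta>0$. It fails for $p(1|u)=\frac12+\frac14\sin u/\log(e+u^2)$.

Theorem 3 applies to every one-parameter exponential family. There the events $\{\ell_s(Y,u)>w\}$ are nested on each side of $u=s$, and each has probability at most $e^{-w}$. Hence $\mathrm{Prob}(W_s>w)\le2e^{-w}$ and $a^*=1$.

For a location family $p(y|u)=f(y-u)$ with $f$ bounded and piecewise monotone, $E[e^{aW_s}]$ is a constant multiple of $\int f^{1-a}$. So the $\log n$ bound holds if and only if
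$$
\int f(y)^{1-a}\,dy<\infty\quad\text{for some }a\in(0,1).
$$
For Student noise with $\nu$ degrees of freedom, $a^*=\nu/(\nu+1)$ and the coefficient is $d(1+1/\nu)$.

The factor $1+1/\nu$ also appears in ordinary neural networks. Let $\varphi_0=0$, and let the inputs be drawn from a density on $\mathbb R^D$. Almost surely, any $D$ design points lie on a hyperplane $\{h=0\}$ that contains no other design point. Following the point-mass constructions of Hagiwara et al. (2001) and Fukumizu (2003), consider
$$
A\{\tanh(\lambda h(x)+g(x))-\tanh(\lambda h(x))\},\qquad\lambda\to\infty,
$$
with $g$ and $h$ affine. The limits take arbitrary values at the $D$ points and vanish at the others. Fitting the $D$ responses of largest absolute value gains $(D(1+1/\nu)+o_p(1))\log n$, while BIC charges $(D+2)\log n$ for two hidden units. If $D>2\nu$, BIC therefore prefers the redundant network to the true zero function with probability tending to one.

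## 3 Proof of the theorems

We begin with three lemmas. The first is a form of Sauer's lemma due to Haussler and Long (1995).

**Lemma 5.** *Let $\mathcal F$ be a finite class of dimension at most $d$, and let $q_i$ be a nondecreasing function with at most $J_i+1$ values. The number of vectors $(q_i(\varphi(X_i)))_{i\le n}$, $\varphi\in\mathcal F$, is at most*
$$
\sum_{H\subset\{1,\dots,n\},\ |H|\le d}\ \prod_{i\in H}J_i .
$$

*Proof.* The value $q_i(\varphi(X_i))$ is determined by the trace of the subgraph of $\varphi$ on at most $J_i$ points of the form $(X_i,t)$. A set system has no more members than it has shattered sets (Pajor 1985). A shattered set has at most $d$ points, and at most one for each $i$. □

If every $J_i$ equals $J$, the sum is at most $(1+nJ)^d$.

**Lemma 6.** *Suppose a class of dimension at most $d$ satisfies $\mathrm{Prob}(\Lambda_m\ge x)\ge p$ on some design of size $m$. Then, for each integer $R\ge1$, some class of dimension at most $d$ satisfies*
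$$
\mathrm{Prob}(\Lambda_{mR}\ge x)\ge1-e^{-pR}
$$
*on a design of size $mR$. Also, $M_d(dn)\ge dM_1(n)$.*

*Proof.* Take $R$ disjoint copies of the domain, the design and $\varphi_0$. Consider the functions that belong to the given class on one copy and equal $\varphi_0$ on all the others. No subgraph differs from that of $\varphi_0$ at two points in different copies. So a shattered set lies within one copy, and the dimension is at most $d$. The new LRTS is the maximum of $R$ independent copies of $\Lambda_m$.

For the last assertion, take $d$ copies of a class of dimension one, and choose a function freely on each copy. A shattered set has at most one point in each copy, and the LRTS is the sum over the copies. □

The first construction also glues countably many different classes without increasing their largest dimension.

In the next lemma, $[0,1)^m$ is regarded as a torus, with addition modulo one.

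**Lemma 7.** *Let $k_0$ be a positive integer and $\mathcal K=\{k_0,2k_0,4k_0,\dots\}$. Let $H\ge0$ be a measurable function on $[0,1)^m$. Suppose that, for each $k\in\mathcal K$, the average of $H$ over every dyadic cube of side $2^{-k}$ is at most $2^{k/4}$. If $\xi$ and $\zeta$ are independent and uniform on $[0,1)^m$, then*
$$
\mathrm{Prob}\Big(\int_0^1H(\xi+t\zeta)\,dt>0\Big)\ge\frac1{3K}\int H,\qquad K=e^2\,2^{k_0/4}\sqrt m .
$$

*Proof.* Consider any axis-parallel cube of side $\delta\in(0,1]$. Let $k$ be the least element of $\mathcal K$ with $2^{-k}\le\delta/m$. Either $k=k_0$ or $2^{k/2}<m/\delta$, so
$$
2^{k/4}\le2^{k_0/4}(m/\delta)^{1/2}.
$$
The dyadic cubes of side $2^{-k}$ that meet the given cube have total volume at most $\delta^m(1+2/m)^m\le e^2\delta^m$. Thus the average of $H$ over the given cube is at most $K\delta^{-1/2}$.

Put $\Gamma=\int_0^1H(\xi+t\zeta)\,dt$. For each $t$, the point $\xi+t\zeta$ is uniform and independent of $\zeta$. Hence $E\Gamma=\int H$. For $t'>t$, given $\xi+t\zeta$, the point $\xi+t'\zeta$ is uniform on a cube of side $t'-t$. Therefore
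$$
E\Gamma^2\le K\Big(\int H\Big)\int_0^1\!\!\int_0^1|t-t'|^{-1/2}\,dt\,dt'\le3K\int H .
$$
The assertion follows from $(E\Gamma)^2\le\mathrm{Prob}(\Gamma>0)\,E\Gamma^2$. □

### Proof of Theorem 1(a)

Let $\mathcal F$ be finite, and let $\hat\varphi$ maximize the likelihood, with ties broken in a fixed order. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the responses. Put
$$
S=\varphi_0(X_J),\qquad U'=\hat\varphi(X_J),\qquad Y=Y_J .
$$
Then $nE[\ell_S(Y,U')]=E[\Lambda_n]$.

For an $N$-quantizer $q$, put $Q_i=q(\varphi_0(X_i),\hat\varphi(X_i))$. By Lemma 5, the vector $Q=(Q_i)$ takes at most $(nN)^d$ values. The variables $J$ and $Y$ are independent given $S$, and the $Y_i$ are independent. Hence
$$
nI\big(q(S,U');Y\mid S\big)\le\sum_{i=1}^nI(Q_i;Y_i)\le I(Q;Y_1,\dots,Y_n)\le d\log(nN).
$$

Now toss an independent coin, and set $U=U'$ with probability $1/d$ and $U=S$ otherwise. Conditioning on the coin shows that $(S,U,Y)$ satisfies (1). Its value in (2) is $E[\Lambda_n]/d$. □

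### Proof of Theorem 1(b)

By Lemma 6 it suffices to treat $d=1$. We may assume $M_1(n)<\infty$.

Take an $n$-admissible triple of value $2g>0$. Both $(S,\max(U,S),Y)$ and $(S,\min(U,S),Y)$ are admissible, and their values add up to $2g$. We may therefore suppose that
$$
nE[\ell_S(Y,U)]\ge g,
$$
and that either $U\ge S$ always or $U\le S$ always. Put
$$
m=\lfloor n/100\rfloor,\qquad b=1+2M_1(n),\qquad x=\frac mn\,g-2b .
$$
Assuming $x>0$, we will construct a class of dimension at most one such that
$$
\mathrm{Prob}(\Lambda_m\ge x)\ge n^{-(C-1)}.\tag{5}
$$
Lemma 6 then gives $x\le2M_1(n^C)$, which is also true if $x\le0$. Since $m/n\ge1/200$, it follows that
$$
2g\le400(x+2b)\le2400\big(1+M_1(n^C)\big).
$$
Taking the supremum over triples proves the theorem. It remains to establish (5).

**(i) Truncation of the log likelihood ratio**

Fix a value $s$ of $S$. Let $W$ be the maximum of $0$ and the variables $\ell_s(Y,u)$, where $Y\sim P_s$ and $u$ runs over the values of $U$. Let $W^{(1)},\dots,W^{(n)}$ be independent copies of $W$.

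The functions that differ from the constant $s$ at no more than one point form a class of dimension at most one. Hence $E\max_iW^{(i)}\le M_1(n)\le b/2$, and so $\mathrm{Prob}(\max_iW^{(i)}>b)\le1/2$. Considering the events that exactly one $W^{(i)}$ exceeds $b$, we get
$$
\frac n2E(W-b)_+\le E\max_iW^{(i)}\le\frac b2 .
$$
Thus $\bar\ell=\min\{\ell_S(Y,U),b\}$ satisfies
$$
nE[\bar\ell]\ge g-b>0.\tag{6}
$$

**(ii) Information carried by the binary digits**

Let $\psi_s$ be the quantile function of $U$ given $S=s$, a nondecreasing step function on $[0,1)$. Given $(S,U,Y)$, draw $V$ uniformly from the interval on which $\psi_S=U$. Then $V$ is uniform and independent of $S$, and $U=\psi_S(V)$. Let $V^{(k)}$ denote its first $k$ binary digits.

Let $Z$ be the index of the cell containing $Y$, among the cells that Assumption (R) provides for $n$ and $S$. Put $Z=0$ if no cell contains $Y$. We claim that
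$$
I(V^{(k)};Z\mid S)\le\mu_k:=\frac{\log(2^{k+1}n)}n .\tag{7}
$$
For each $s$, group together the values of $U$ whose intervals lie in the same dyadic interval of length $2^{-k}$. Fewer than $2^k$ values remain, and we put each of them in a group by itself. This defines a $2^{k+1}$-quantizer $q$. Given $S$ and $q(S,U)$, either $V^{(k)}$ or $U$ is known. In both cases $V^{(k)}$ is conditionally independent of $Y$. So (7) follows from (1) and the data processing inequality.

Let $f(v|s,z)$ be the conditional density of $V$ given $(S,Z)=(s,z)$. Let $f_k(v|s,z)$ be its average over the dyadic interval of length $2^{-k}$ containing $v$. The variable $\eta_k=\log f_k(V|S,Z)$ satisfies
$$
E\eta_k=I(V^{(k)};Z\mid S)\le\mu_k,\qquad Ee^{-\eta_k}\le1 .
$$
With $\chi(t)=t+e^{-t}-1$, it follows that $E\chi(\eta_k)\le\mu_k$.

Call $(s,z)$ *regular* if $z\neq0$ and $\mathrm{Prob}(Z=z\mid S=s)\ge n^{-c-1}$. The pair $(S,Z)$ is regular with probability at least $1-2/n$. Since $f(v|s,z)\le1/\mathrm{Prob}(Z=z\mid S=s)$, regularity implies
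$$
\eta_k\le h:=(c+1)\log n .
$$

We have $\chi(t)\ge t^2/2$ for $t\le0$ and $\chi(t)\ge t^2/(2+t)$ for $t\ge0$, and $\chi$ increases on $[0,\infty)$. Therefore $\bar\eta_k=\min(\eta_k,h)$ satisfies
$$
E\bar\eta_k\le\mu_k,\qquad E\bar\eta_k^{\,2}\le(2+h)\mu_k .\tag{8}
$$

**(iii) A thick set of well-fitting vectors**

Take $m$ independent copies $(S_i,U_i,Y_i,V_i,Z_i)$, with the corresponding variables $\bar\ell_i$ and $\bar\eta_{k,i}$. Put $k_0=\lceil200(2+h)\rceil$, and define $\mathcal K$ as in Lemma 7. Let $\mathcal E$ be the event that all pairs $(S_i,Z_i)$ are regular and
$$
\prod_{i=1}^mf_k(V_i|S_i,Z_i)\le2^{k/4}\quad\text{for all }k\in\mathcal K,\tag{9}
$$
$$
\sum_{i=1}^m\ \inf_{y\in\text{cell }Z_i}\ell_{S_i}\big(y,\psi_{S_i}(V_i)\big)\ge x .\tag{10}
$$
This event depends only on $(S_i,Z_i,V_i)_{i\le m}$. We show that $\mathrm{Prob}(\mathcal E)\ge1/25$.

First, some pair fails to be regular with probability at most $2m/n\le2/100$.

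Next consider (9). For $k\ge k_0$ we have $2^k\ge2n$, so $m\mu_k\le(k\log2)/50$. By (8) and Chebyshev's inequality,
$$
\mathrm{Prob}\Big(\sum_i\bar\eta_{k,i}>\frac{k\log2}4\Big)\le\frac{(2+h)(k\log2)/50}{\big((k\log2)/5\big)^2}\le\frac{2+h}k .
$$
The sum over $k\in\mathcal K$ is at most $1/100$. This bounds the probability that all pairs are regular and (9) fails.

For (10) we use the inequality of Feige (2006): if $A_1,\dots,A_m$ are independent and nonnegative with $EA_i\le1$, then
$$
\mathrm{Prob}\Big(\sum_iA_i<\sum_iEA_i+1\Big)\ge\frac1{13}.
$$
By (6), it applies to $A_i=1-\bar\ell_i/b$. So, with probability at least $1/13$,
$$
\sum_i\bar\ell_i>\frac mn(g-b)-b\ge x+\frac{99}{100}\,b .
$$
On this event the sum is positive and each term is at most $b$, so $\sum_i|\bar\ell_i|\le2mb$. The map $t\mapsto t-(1+|t|)/n$ is increasing. If all pairs are regular, (3) therefore shows that the left side of (10) is at least
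$$
\sum_i\bar\ell_i-\frac{m+2mb}n\ge\sum_i\bar\ell_i-\frac3{100}\,b\ge x .
$$
Altogether, $\mathrm{Prob}(\mathcal E)\ge1/13-3/100\ge1/25$.

**(iv) Construction of the class**

Condition on $(S_i,Z_i)=(s_i,z_i)$ for $i\le m$, and define
$$
H_{\mathbf s,\mathbf z}(v)=\mathbf 1_{\mathcal E}(\mathbf s,\mathbf z,v)\prod_{i=1}^mf(v_i|s_i,z_i),\qquad v\in[0,1)^m .
$$
Its integral is $\mathrm{Prob}(\mathcal E\mid\mathbf s,\mathbf z)$.

On a dyadic cube of side $2^{-k}$, the average of $\prod_if$ is the constant $\prod_if_k$. For $k\in\mathcal K$, either this constant is at most $2^{k/4}$, or $H_{\mathbf s,\mathbf z}$ vanishes on the cube by (9). So Lemma 7 applies. Averaging over the conditioning gives
$$
\mathrm{Prob}\Big(\int_0^1H_{\mathbf S,\mathbf Z}(\xi+t\zeta)\,dt>0\Big)\ge\frac1{75K},
$$
where $\xi$ and $\zeta$ are independent of all other variables.

Fix values of $\mathbf s$, $\xi$ and $\zeta$ for which the conditional probability is at least $1/(75K)$. The only remaining randomness is in the independent responses $Y_i\sim P_{s_i}$.

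Each coordinate of $\xi+t\zeta$ wraps around the torus at most once. Thus $[0,1]$ splits into at most $m+1$ intervals on each of which all coordinates are nondecreasing. For one of these intervals, say $\Delta$, the integral over $\Delta$ is positive with probability at least $1/(75K(m+1))$.

On the design $X_i=i$, $1\le i\le m$, put $\varphi_0(i)=s_i$. Let $\mathcal F$ consist of $\varphi_0$ and the functions
$$
i\longmapsto\psi_{s_i}(\xi_i+t\zeta_i\bmod1),\qquad t\in\Delta .
$$
These functions are finitely many, are nondecreasing in $t$, and all lie on the same side of $\varphi_0$. So the subgraphs of $\mathcal F$ are nested, and its dimension is at most one.

If $H_{\mathbf s,\mathbf Z}(\xi+t\zeta)>0$ for some $t\in\Delta$, then $\Lambda_m\ge x$ by (10). Finally, $75K(m+1)\le n^{C-1}$ for an integer $C$ depending only on $c$. This proves (5). □

### Proof of Theorem 2

Consider the statement
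$$
M_d(n)\le T_0\,d\log n\quad\text{for some $T_0$ and all }d\ge1,\ n\ge2.\tag{11}
$$
By Theorem 1(a) and the monotonicity of $M_d$, (I) implies (11). By Theorem 1(b), $M_1(n)=O(\log n)$ implies (I). It remains to prove, without using (R),
$$
(11)\ \Longrightarrow\ \text{(II)}\ \Longrightarrow\ \text{(III)}\ \Longrightarrow\ M_1(n)=O(\log n).\tag{12}
$$

Assume (11), and suppose $p=\mathrm{Prob}(\Lambda_n\ge x)>0$. Lemma 6 with $R=\lceil1/p\rceil$ gives
$$
x/2\le M_d(nR)\le T_0d\log(2n/p).
$$
Hence $p\le2n\,e^{-x/(2T_0d)}$, and (II) holds with $T=2T_0(\gamma+2)$. The second implication is clear.

For the third, suppose $\limsup_n M_1(n)/\log n=\infty$. For each $j\ge1$, there are an arbitrarily large $n$ and a class of dimension one with $E\Lambda_n>j(\log n+2)$. For some integer $R\ge1$ we must then have
$$
\mathrm{Prob}\big(\Lambda_n\ge j\log(nR)\big)\ge1/R .
$$
Otherwise, taking $R=\lfloor e^t\rfloor$ would give $\mathrm{Prob}(\Lambda_n/j-\log n\ge t)\le2e^{-t}$ for all $t\ge0$, contradicting the bound on the mean.

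Lemma 6 now yields a class of dimension one and a design of size $n_j=nR$ such that
$$
\mathrm{Prob}(\Lambda_{n_j}\ge j\log n_j)\ge1-e^{-1}.
$$
Choose the $n_j$ increasing, and glue these classes on disjoint domains. The result is a single class of dimension one that violates (III). □

### Proof of Theorem 3

**(i) Upper bound**

Suppose $E[e^{aW_s}]\le B$ for all $s\in\mathcal U$, where $0<a\le1$. Let $\mathcal F$ be finite and write $s_i=\varphi_0(X_i)$. For $x\ge0$, put
$$
w=\frac{\log n+x}a,\qquad A_i=\{y\mid p(y|s_i)>0,\ W_{s_i}(y)\le w\}.
$$
The event $\mathcal A=\{Y_i\in A_i\text{ for all }i\}$ has probability at least $1-Be^{-x}$. We bound the integral of the maximized likelihood (Shtarkov 1987) over $\prod_iA_i$ by a coupling.

Fix $i$, and let $u_1<\dots<u_N$ be the values of $\varphi(X_i)$, $\varphi\in\mathcal F$. Collapse the complement of $A_i$ to one point, and let $\tilde p_j$ be the density of the image of $P_{u_j}$. Construct a Markov chain $\tilde Y_i(u_1),\dots,\tilde Y_i(u_N)$ as follows. Start from $\tilde p_1$. At step $j$, keep the current point $y$ with probability $\min\{1,\tilde p_{j+1}(y)/\tilde p_j(y)\}$. Otherwise draw a new point from the normalized density $(\tilde p_{j+1}-\tilde p_j)_+$. Then $\tilde Y_i(u_j)$ has density $\tilde p_j$.

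Let $J_i$ be the number of new draws. Piecewise monotonicity gives
$$
EJ_i\le\int_{A_i}\sum_j\big|p(y|u_{j+1})-p(y|u_j)\big|\,dy\le2r\int_{A_i}\max_jp(y|u_j)\,dy\le\lambda:=2rB\,e^{(1-a)w}.
$$

Take these chains independently for $i=1,\dots,n$, and put $\tilde Y(\varphi)=(\tilde Y_i(\varphi(X_i)))_{i\le n}$. Given the chains, this vector is determined by the numbers of new draws made up to the values $\varphi(X_i)$. By Lemma 5 and independence, the expected number of distinct vectors $\tilde Y(\varphi)$ is at most $(1+n\lambda)^d$.

Partition $\prod_iA_i$ into sets $D_\varphi$ on which $\varphi$ maximizes the likelihood. Since these sets are disjoint,
$$
E[e^{\Lambda_n};\mathcal A]=\sum_{\varphi\in\mathcal F}\mathrm{Prob}\big(\tilde Y(\varphi)\in D_\varphi\big)\le E\,\big|\{\tilde Y(\varphi)\mid\varphi\in\mathcal F\}\big|\le(1+n\lambda)^d .
$$
We have $1+n\lambda\le3rBe^w$. Markov's inequality now gives
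$$
\mathrm{Prob}\Big(\Lambda_n>\frac da(\log n+x)+d\log(3rB)+x\Big)\le(1+B)e^{-x}.
$$
Integrating over $x$, we obtain $M_d(n)\le(d/a)\log n+C'd$, where $C'$ depends only on $a$, $r$ and $B$. This proves the asserted upper bound, and also (11) when $a^*>0$.

**(ii) Lower bound**

By Lemma 6 it suffices to take $d=1$.

Suppose first that $a^*<a<1$. There are arbitrarily large $w$, with corresponding $s\in\mathcal U$, such that $\mathrm{Prob}(W_s>w)>e^{-aw}$. Otherwise the moments of every order below $a$ would be uniformly bounded. The same strict inequality holds for the maximum of $\ell_s(Y,u)$ over a suitable finite set of values $u$ that includes $s$. This is a class of dimension one on a single design point.

Lemma 6 with $R=\lceil we^{aw}\rceil$ gives $M_1(R)\ge w(1-e^{-w})$. Hence $\limsup_nM_1(n)/\log n\ge1/a$, and we let $a$ decrease to $a^*$. In particular, if $a^*=0$, then (II) and (III) fail by (12).

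Finally, suppose $P_u\ne P_s$ is absolutely continuous with respect to $P_s$. Put $L_m=\sum_{i\le m}\ell_s(Y_i,u)$. Under $P_u$ the summands have positive, possibly infinite, mean. So $P_u(L_m\ge\delta m)\to1$ for some $\delta>0$.

Since $\sum x^{-2}$ converges, for every large $m$ there is an integer $x\ge\delta m-1$ with $P_u(x\le L_m<x+1)\ge x^{-2}$. A change of measure gives
$$
P_s(L_m\ge x)\ge x^{-2}e^{-x-1}.
$$
Apply Lemma 6 to the two constant functions $s$ and $u$, with $R=\lceil x^3e^x\rceil$. As $m\to\infty$, we have $M_1(mR)\ge(1-o(1))x$ and $\log(mR)=(1+o(1))x$. Thus $\limsup_nM_1(n)/\log n\ge1$, which settles the case $a^*=1$. □

### Proof of Theorem 4

Let $N(\varepsilon)$ be the supremum of the number of pairs $u_1<u_1'\le u_2<u_2'\le\cdots$ with $\|P_{u_j}-P_{u_j'}\|\ge\varepsilon$. Grouping increments by dyadic size shows that (4) holds for some $\rho$ if and only if $N(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$.

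**(i) Sufficiency**

Take an $n$-admissible triple. Read the values of $U$ in increasing order, and start a new group whenever the law differs by at least $1/n$ from that of the first value in the current group. This defines a quantizer $q(u)$ with at most $N(1/n)+1$ values.

For a group with first value $u^*$, define a probability on $\mathcal Y$ by
$$
\tilde p(y|q)=\frac{p(y|u^*)+1/n}{1+|\mathcal Y|/n}.
$$
Then $p(y|u)\le(1+|\mathcal Y|/n)\,\tilde p(y|q(u))$. By the nonnegativity of relative entropy,
$$
E[\ell_S(Y,U)]\le E\log\frac{\tilde p(Y|q(U))}{p(Y|S)}+\frac{|\mathcal Y|}n\le I\big(q(U);Y\mid S\big)+\frac{|\mathcal Y|}n .
$$
Hence $G(n)\le\log\big(n(N(1/n)+1)\big)+|\mathcal Y|=O(\log n)$.

**(ii) Necessity**

Let $p(y|u)\ge\kappa>0$, and suppose (4) fails for every $\rho$. Fix $A>0$. The pairs of laws fall into polynomially many boxes of side $\varepsilon^3$. So, for arbitrarily small $\varepsilon$, there are $L=\lceil\varepsilon^{-A}\rceil$ pairs as above that also satisfy
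$$
\|P_{u_j}-P_{u_1}\|\le\varepsilon^3,\qquad\|P_{u'_j}-P_{u'_1}\|\le\varepsilon^3 .
$$
Write $p=p(\cdot|u_1)$, $p'=p(\cdot|u_1')$ and $\delta=\|P_{u_1}-P_{u_1'}\|$. Put $\tau=\min\{1,2|\mathcal Y|\delta/\kappa^2\}$, so that $\tau\ge\varepsilon$.

Let $S=u_1$ and $Y\sim p$. Given $Y$, let $B\in\{0,1\}$ equal $1$ with probability $(1+\tau)/2$ if $p'(Y)>p(Y)$, and with probability $(1-\tau)/2$ otherwise. Let $J$ be independent and uniform on $\{1,\dots,L\}$. Set $U=u_J$ if $B=0$, and $U=u'_J$ if $B=1$.

We first check admissibility. Comparison with a fair coin gives $I(B;Y)\le\tau^2$. An $N$-quantizer separates fewer than $N$ of the pairs, so
$$
I\big(q(S,U);Y\big)\le I\big(q(S,U);Y\mid J\big)\le\min\{1,N/L\}\,\tau^2 .
$$
Take $n=\lfloor\tau^{-2}\log L\rfloor$, which is at least $3$ for small $\varepsilon$. Since $\log(3t)/t$ decreases for $t\ge1$, we have $\min\{1,N/L\}\log L\le\log(3N)$. Thus the triple is $n$-admissible.

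To compute its value, note that
$$
E\Big[B\log\frac{p'(Y)}{p(Y)}\Big]=\frac\tau2\,E\Big|\log\frac{p'(Y)}{p(Y)}\Big|-\frac12\,E\log\frac{p(Y)}{p'(Y)} .
$$
If $\tau<1$, this is at least $\tau\kappa\delta/2-|\mathcal Y|\delta^2/(2\kappa)=\tau\kappa\delta/4$. If $\tau=1$, it equals $E(\log(p'(Y)/p(Y)))_+\ge\kappa\delta$. In both cases it is at least $c_0\tau^2$, where $c_0>0$ depends only on $\kappa$ and $|\mathcal Y|$.

Replacing $p$ and $p'$ by the laws of the $J$-th pair costs at most $\varepsilon^3/\kappa$. For small $\varepsilon$ we also have $n\le\varepsilon^{-3}$, and therefore
$$
G(n)\ge n\Big(c_0\tau^2-\frac{\varepsilon^3}\kappa\Big)\ge\frac{c_0}4\log L\ge\frac{c_0A}{12}\log n .
$$
Here $n\to\infty$ as $\varepsilon\to0$, and $A$ is arbitrary. So (I) fails, and by Theorem 2 so do (II) and (III). □
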